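# A Sharp Depth Transition for Dictionary-Adaptive Lipschitz Networks at the Basis Pursuit Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned solver such as Ada-LISTA takes the dictionary as an input, so one set of weights must serve a whole family of models. We determine when this is possible at a depth independent of the dimension. Our families are generated from an arbitrary dictionary by signed permutations of the atoms, added measurements and perturbations of size $r$, with the operator norm capped at one. The solver must recover every $s$-sparse code in the unit ball.

The critical value of $r$ is exactly the distance from the dictionary to the failure of Basis Pursuit. Below it, Ada-LISTA with the identity weight converges linearly. Above it, networks with bounded Lipschitz constants and bounded queries to the dictionary need depth $\Omega(\log s)$ at any width, and nonexpansive ones need depth $\Omega(\sqrt s)$. Arbitrary deterministic algorithms need $\Omega(s)$ matrix–vector products. For restricted isometries of bounded norm, the transition occurs at $\delta_{2s}=1/\sqrt2$, although each of our hard dictionaries is solved at a dimension-free rate by its own LISTA.

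We also give a semidefinite program that characterizes the depth of nonexpansive adaptive networks on an arbitrary family, up to accuracy-dependent factors. It shows that $\sqrt s$ is the optimal order when there are $O(s)$ atoms and sparse codes are stably identifiable.

## 1. Introduction

In sparse coding we observe $y=Dx+e$, where $D\in\mathbb R^{n\times m}$ is a dictionary, and seek the code $x$, which has at most $s$ nonzero entries. Basis Pursuit (BP) looks for the code of least $\ell_1$ norm. ISTA solves its penalized form by alternating gradient steps with the soft threshold $\mathcal S_\theta$.

LISTA (Gregor & LeCun, 2010) unfolds ISTA and learns its matrices, which ties the network to one dictionary. Aberdam, Golts and Elad (2020) removed this tie with Ada-LISTA. Its single-matrix form is

$$x_{k+1}=\mathcal S_{\theta_{k+1}}\big(x_k+D^TW^T(y-Dx_k)\big),\qquad x_0=0. \tag{1}$$

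Here $W$ and the thresholds are learned once, and $D$ arrives together with the signal. They proved linear convergence under a coherence condition, also for permuted and noisy dictionaries. They asked which dictionaries can share the same parameters, and whether adaptivity costs anything relative to training on each dictionary separately.

Sufficient conditions cannot settle these questions. A better weight, a learned activation or a different architecture might always serve a larger family. We therefore compare (1) with all Lipschitz networks that access the dictionary through matrix–vector operations.

**Main Contributions.**

- **An exact threshold.** For every dictionary of norm at most one, we consider its signed permutations, its extensions by further measurements and its perturbations, under the same norm cap. We find the exact perturbation radius up to which all these variations can be served at dimension-free depth. Plain Ada-LISTA reaches this radius. No Lipschitz network with bounded parameters passes it, whatever its width (Theorems 1 and 2).
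- **The price of adaptivity.** For restricted isometries of bounded norm, $\delta_{2s}=1/\sqrt2$ is known to be the sharp constant for BP. We show that it is also sharp for these networks, and for deterministic algorithms using $o(s)$ products. Just past it lies a family on which each dictionary has a fast LISTA, while a deterministic adaptive solver needs $\Omega(s)$ products (Corollary 1).
- **A depth formula.** For any family of problems, a semidefinite program gives the optimal depth of nonexpansive adaptive networks, up to accuracy-dependent factors (Theorem 3). It yields networks of depth $O(\sqrt m)$ wherever sparse codes are stably identifiable (Theorem 4). Their layers need not be efficiently computable.

For such families, then, learning can change the rate of a bounded-depth adaptive solver, but it cannot extend its reach beyond BP. The reason is a simple construction. Any null vector that defeats BP can be rearranged at random so that the signal carries no information about the rearrangement. The solver must then find one hidden direction among order $s$ many.

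Section 4 discusses earlier work, and the appendices contain the proofs.

## 2. Proposed Framework

We assume $n\le m$ and $2s\le m$, and pad dictionaries with zero rows so that they are $m\times m$. For dictionaries and other operators, $\|\cdot\|$ is the operator norm. For vectors and network states, it is the Euclidean (Frobenius) norm. A *code* is an $s$-sparse vector with $\|x\|\le1$, and the *error* of an estimate $\hat x$ is $\|\hat x-x\|$.

**Definition 1 (Margins).** Let $\mathcal C_s$ be the set of vectors $v$ such that $\|v_{S^c}\|_1\le\|v_S\|_1$ for some set $S$ of size $s$. Put

$$\rho(D)=\min_{v\in\mathcal C_s,\ \|v\|=1}\|Dv\|,\qquad \sigma(D)=\min_{\|v\|_0\le2s,\ \|v\|=1}\|Dv\|.$$

Clearly $\rho(D)\le\sigma(D)$. By the null space property (Cohen, Dahmen & DeVore, 2009), BP recovers all codes if and only if $\rho(D)>0$. Thus $\rho(D)$ is the distance from $D$ to the nearest dictionary on which BP fails. Likewise, $\sigma(D)$ is the distance to the nearest dictionary on which two codes give the same signal.

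**Definition 2 (Variations of a Dictionary).** For $\|D_0\|\le1$ and $r\ge0$, the family $\mathcal D_r(D_0)$ consists of all $D$ with $\|D\|\le1$ for which some signed permutation matrix $\Pi$ satisfies

$$\|Dv\|\ge\|D_0\Pi v\|-r\|v\|\qquad\text{for all }v.$$

Subject to the norm cap, this family contains the permuted copies of $D_0$, their perturbations of norm at most $r$, and everything obtained from these by adding measurements. Any guarantee that relies only on a norm cap and on sign- and permutation-invariant lower bounds for $\|Dv\|$, with slack $r$, covers such a family automatically.

Networks may use the dictionary through three linear operations:

- the product $v\mapsto Dv$;
- the gradient step $M_D(x,y)=x+D^T(y-Dx)$, which includes multiplication by $D^T$;
- the ADMM-type step $C_D=(I+A_D)(I-A_D)^{-1}$, where $A_D(v,u)=(-D^Tu,\,Dv)$.

When $\|D\|\le1$, all three have norm at most one. Indeed, $M_DM_D^T=(I-D^TD)^2+D^TD\preceq I$, and $C_D$ is orthogonal because $A_D$ is skew-symmetric. We write $O_D$ for their direct sum.

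**Definition 3 (Adaptive Network).** An adaptive network of depth $K$ computes

$$(q_0,u_0)=\Phi_0(y),\qquad (q_k,u_k)=\Phi_k(O_Dq_{k-1},u_{k-1})\quad(0<k<K),$$

$$\hat x=\Phi_K(O_Dq_{K-1},u_{K-1}).$$

The *query* $q_k$ is a matrix with any number of columns, and the memory $u_k$ has any dimension. The maps $\Phi_k$ are arbitrary, except that:

1. they do not depend on $D$;
2. $\Phi_0$ is $L$-Lipschitz, where $L$ is called the *gain*;
3. $\Phi_1,\dots,\Phi_K$ are $\Lambda$-Lipschitz;
4. every query has norm at most $R$, called the *range*.

The network is *nonexpansive* if $\Lambda=1$.

If the queries stay below $R$ on valid inputs, projecting them onto the ball of radius $R$ enforces condition 4 and leaves the outputs on those inputs unchanged. The definition covers Ada-LISTA and its momentum variant with bounded weights, as well as skip connections and learned Lipschitz denoisers. With $W=I$, $K$ layers of (1) form a nonexpansive network of gain $\sqrt K$: store $K$ copies of $y$ and use one in each layer.

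## 3. Adaptive Solvers: Theoretical Study

We begin with the positive side. It is close to known results, and we include it because the architecture and the threshold match the converse exactly.

**Theorem 1 (Below the Threshold).** *Let $0<\rho\le1$ and $\tau=1-\rho^3/64$. Run (1) with $W=I$ and $\theta_{k+1}=\rho^2\tau^k/(16\sqrt s)$. For every $D$ with $\|D\|\le1$ and $\rho(D)\ge\rho$, every code $x$ and $y=Dx+e$,*

$$\|x_k-x\|\le\tau^k\qquad\text{as long as}\qquad\tau^{k-1}\ge10\rho^{-3/2}\|e\|.$$

*In particular, if $r<\rho(D_0)$, this holds on all of $\mathcal D_r(D_0)$ with $\rho=\rho(D_0)-r$.*

Our main result is that no adaptive network with bounded parameters goes further.

**Theorem 2 (Above the Threshold).** *For every $\gamma>0$ there is $c=c(\gamma)>0$ with the following property. Let $s\ge1/c$, $\|D_0\|\le1$ and $r\ge\rho(D_0)+\gamma$, and let the signals be noiseless.*

*(a) There is a distribution on pairs $(D,x)$, with $D\in\mathcal D_r(D_0)$ and $x$ a code, on which every adaptive network with*

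$$R\,(\Lambda+\Lambda^2+\dots+\Lambda^K)\le c\sqrt s$$

*has expected error at least $1/2$, whatever its width and gain.*

*(b) Every deterministic algorithm that accesses $D$ through at most $cs$ products of vectors with $D$ or $D^T$ has error at least $1/2$ on some $D\in\mathcal D_r(D_0)$ and some code. No continuity, precision or running-time assumption is made.*

For fixed $R$ and $\Lambda$, part (a) requires depth $\Omega(\log s)$. For $\Lambda=1$ it requires depth $\Omega(\sqrt s)$. The distribution does not depend on the network, so random weights do not help.

The hard dictionaries have the form $I-gg^T$. One product with a random unit vector reveals $g$, at an amplitude of about $m^{-1/2}$. Our instances therefore do not defeat algorithms that combine randomness with unbounded amplification, and we make no claim about those.

We next specialize to the best-known family. Recall that $\delta_{2s}(D)$ is the least $\delta$ with $(1-\delta)\|v\|^2\le\|Dv\|^2\le(1+\delta)\|v\|^2$ for all $2s$-sparse $v$.

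**Corollary 1 (Restricted Isometries).** *Fix $B\ge\sqrt2$ and $0<\delta<1$, and let $m\ge4s$. Consider all $D$ with $\delta_{2s}(D)\le\delta$ and $\|D\|\le B$, normalized by $1/B$.*

*(a) If $\delta<1/\sqrt2$, Theorem 1 applies to all of them with $\rho=(1/\sqrt2-\delta)/(3B)$.*

*(b) If $\delta>1/\sqrt2$, both conclusions of Theorem 2 hold for this family, with $c=c(\delta)$ and $s\ge1/c$.*

*(c) Each hard dictionary used in (b) has its own LISTA of width $m$, followed by a diagonal scaling, that recovers all codes from noiseless signals to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ layers. The constant is absolute.*

The lower bounds survive appending a fixed diagonal block $D_1$ that obeys the same two conditions. They therefore hold for highly redundant dictionaries as well.

Families without the closure properties of Definition 2 call for a different tool. Let $\{(D_i,y_i,x_i)\}$ be any family of problems with $\|D_i\|\le1$. The targets $x_i$ are arbitrary; they may be sparse codes or Lasso solutions, for example. Fix a gain $L$. Let $\mathcal A_\varepsilon$ be the infimum of $\sup_i\|q_i\|^2$ over matrices $q_i$ of a common size and vectors $\tilde x_i$ with $\|\tilde x_i-x_i\|\le\varepsilon$, subject to

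$$\|\tilde x_i-\tilde x_j\|^2+\|q_i-q_j\|^2\le L^2\|y_i-y_j\|^2+\|O_{D_i}q_i-O_{D_j}q_j\|^2\quad\text{for all }i,j. \tag{2}$$

The constraints are convex in the $\tilde x_i$ and linear in the positive semidefinite block matrix $(q_iq_j^T)_{i,j}$. For a finite family, this is a semidefinite program.

**Theorem 3 (Depth Formula).**

*(a) Every nonexpansive network of gain $L$ with error at most $\varepsilon$ on the family satisfies $KR^2\ge\mathcal A_\varepsilon$.*

*(b) For every $\mathcal A>\mathcal A_\varepsilon$ and $K\ge1$, some nonexpansive network of gain $L$, depth $K$ and range $R=\sqrt{\mathcal A/K}$ has error at most $\varepsilon+R$ on the family.*

Thus at range one and $0<\varepsilon\le1$, error $\varepsilon$ requires depth $\mathcal A_\varepsilon$, and error $2\varepsilon$ is attained at depth $\lfloor\mathcal A_\varepsilon/\varepsilon^2\rfloor+1$. For a single dictionary with an $L$-Lipschitz solution map, $q_i=0$ is feasible. So $\mathcal A_\varepsilon$ measures the price of adaptivity alone.

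**Theorem 4 (Beyond Basis Pursuit).** *Consider all dictionaries with $\|D\|\le1$ and $\sigma(D)\ge\sigma>0$, all codes $x$, and $y=Dx$. With $L=1/\sigma$, we have $\mathcal A_0\le2\sqrt m/\sigma^2$. Hence, for $0<\varepsilon\le1$, one nonexpansive network of range one and depth $\lfloor2\sqrt m/(\sigma\varepsilon)^2\rfloor+1$ has error at most $\varepsilon$ on all of them.*

Together, the theorems give the full picture for nonexpansive networks of range 3 and error $1/4$ on $\mathcal D_r(D_0)$, with noiseless signals and $m=O(s)$:

| Perturbation radius | Optimal depth |
|---|---|
| $r<\rho(D_0)$ | $O(1)$ |
| $\rho(D_0)<r<\sigma(D_0)$ | $\Theta(\sqrt s)$ |
| $r\ge\sigma(D_0)$ | impossible |

The constants depend only on $m/s$ and on the distance from $r$ to the two thresholds. In the last row, the family contains $I-gg^T$ for a $2s$-sparse unit vector $g$, so two codes at distance one give the same signal.

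## 4. Related Work

Linear convergence of LISTA-type networks under coherence conditions was proved by Chen et al. (2018) and Liu et al. (2019). It was extended to varying dictionaries by Aberdam et al. (2020). Xin et al. (2016) asked whether learning can enlarge the set of recoverable codes for a fixed dictionary. Corollary 1 shows that fixed and varying dictionaries behave differently in this respect.

Theorem 1 builds on known ideas. Roulet, Boumal and d'Aspremont (2020) used the distance to the failure of BP as a condition number for restarted methods. Colbrook, Antun and Hansen (2022) constructed linearly convergent networks under a robust null space property. Xiao and Zhang (2013) analyzed decreasing thresholds.

Cai and Zhang (2014) proved that $\delta_{2s}<1/\sqrt2$ suffices for BP. Davies and Gribonval (2009) had shown that no larger constant does, using dictionaries with a one-dimensional kernel, and we borrow that form. Their examples defeat one convex program. The new step is Lemma 1, which turns *every* violation of the null space property into a search problem for all solvers in our two models. We finish with two standard devices: the resisting oracle of Nemirovski and Yudin (1983) and the hybrid argument of Bennett et al. (1997).

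Other lower bounds concern different settings. Celentano, Montanari and Wu (2020) and Montanari and Wu (2022) treat first-order methods with random designs and a known prior. There, message passing can outperform BP. This is consistent with our results, which require recovery of all codes over a family. Foster, Karloff and Thaler (2015) and Lin, Mirrokni and Woodruff (2026) prove hardness of sparse regression under complexity hypotheses. Our bounds are unconditional and locate an exact threshold, in restricted access models.

Theorem 3 is modeled on the adversary bound of quantum query complexity (Ambainis, 2002; Lee et al., 2011). Its construction follows Belovs and Yolcu (2023). We replace unitary maps by nonexpansive ones, so equalities of inner products become inequalities between distances, and Kirszbraun's theorem supplies the layers. Cohen et al. (2022) used that theorem to obtain Lipschitz decoders for one fixed matrix.

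## 5. Conclusions

For families closed under signed permutations, small perturbations and added measurements, bounded Lipschitz networks achieve dimension-free depth exactly up to the BP threshold, and Ada-LISTA already reaches it. Past it, nonexpansive networks still succeed while codes remain identifiable, but their depth grows with the dimension. Two questions remain open: the threshold for randomized algorithms with unbounded amplification, and the exact nonexpansive depth when $m\gg s$.

## References

- Aberdam, A., Golts, A., Elad, M. Ada-LISTA: Learned solvers adaptive to varying models. arXiv:2001.08456, 2020.
- Ambainis, A. Quantum lower bounds by quantum arguments. *JCSS*, 2002.
- Avron, H., Boutsidis, C. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 2013.
- Beck, A., Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
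- Belovs, A., Yolcu, D. One-way ticket to Las Vegas and the quantum adversary. Preprint, 2023.
- Bennett, C., Bernstein, E., Brassard, G., Vazirani, U. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 1997.
- Cai, T., Zhang, A. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory*, 2014.
- Celentano, M., Montanari, A., Wu, Y. The estimation error of general first order methods. *COLT*, 2020.
- Chen, X., Liu, J., Wang, Z., Yin, W. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.
- Cohen, A., Dahmen, W., DeVore, R. Compressed sensing and best $k$-term approximation. *JAMS*, 2009.
- Cohen, A., DeVore, R., Petrova, G., Wojtaszczyk, P. Optimal stable nonlinear approximation. *Found. Comput. Math.*, 2022.
- Colbrook, M., Antun, V., Hansen, A. The difficulty of computing stable and accurate neural networks. *PNAS*, 2022.
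- Davies, M., Gribonval, R. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Trans. Inf. Theory*, 2009.
- de Hoog, F., Mattheij, R. Subset selection for matrices. *Linear Algebra Appl.*, 2007.
- Foster, D., Karloff, H., Thaler, J. Variable selection is hard. *COLT*, 2015.
- Gregor, K., LeCun, Y. Learning fast approximations of sparse coding. *ICML*, 2010.
- Lee, T., Mittal, R., Reichardt, B., Špalek, R., Szegedy, M. Quantum query complexity of state conversion. *FOCS*, 2011.
- Lin, H., Mirrokni, V., Woodruff, D. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- Liu, J., Chen, X., Wang, Z., Yin, W. ALISTA: Analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.
- Montanari, A., Wu, Y. Statistically optimal first order algorithms: A proof via orthogonalization. arXiv:2201.05101, 2022.
- Nemirovski, A., Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
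- Roulet, V., Boumal, N., d'Aspremont, A. Computational complexity versus statistical performance on sparse recovery problems. *Inf. Inference*, 2020.
- Xiao, L., Zhang, T. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 2013.
- Xin, B., Wang, Y., Gao, W., Wipf, D., Wang, B. Maximal sparsity with deep networks? *NeurIPS*, 2016.

## A. Proof of Theorem 1

We use induction on $k$. The base case is $\|x\|\le1$.

Put $t=\tau^k$, and assume $\|x_k-x\|\le t$ and $\|e\|\le\rho^{3/2}t/10$. Write $\theta=\theta_{k+1}$, $\lambda=\theta\sqrt s=\rho^2t/16$ and $v=x_{k+1}-x$. Let $F(u)=\frac12\|y-Du\|^2+\theta\|u\|_1$. Since $\|D\|\le1$, the proximal gradient inequality (Beck & Teboulle, 2009, Lemma 2.3) gives

$$\|v\|^2\le\|x_k-x\|^2-2\big(F(x_{k+1})-F(x)\big). \tag{3}$$

Choose a set $S$ of size $s$ containing the support of $x$, and put $\Gamma=(\|v_{S^c}\|_1-\|v_S\|_1)/\sqrt s$. Then

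$$F(x_{k+1})-F(x)\ge\tfrac12\|Dv\|^2-\langle e,Dv\rangle+\lambda\Gamma\ge Q-\|e\|^2,\qquad Q:=\tfrac14\|Dv\|^2+\lambda\Gamma.$$

If $\|v\|<t/2$, we are done. Otherwise there are two cases.

**Case $\Gamma\ge0$.** Increase the magnitude of each entry of $v_S$ by $\Gamma/\sqrt s$. The result lies in $\mathcal C_s$, has norm at least $\|v\|$, and is at distance $\Gamma$ from $v$. Hence $\|Dv\|+\Gamma\ge\rho\|v\|$, and

$$Q\ge\tfrac14\|Dv\|^2-\lambda\|Dv\|+\lambda\rho\|v\|\ge\lambda\rho\|v\|-\lambda^2\ge7\rho^3t^2/256.$$

**Case $\Gamma<0$.** Now $v\in\mathcal C_s$ and $\Gamma\ge-\|v\|$, so $Q\ge\rho^2\|v\|^2/4-\lambda\|v\|\ge\rho^2t^2/32$.

In both cases $Q-\|e\|^2\ge\rho^3t^2/64$. By (3), $\|v\|^2\le(1-\rho^3/32)t^2\le\tau^2t^2$, which completes the induction.

Finally, $\mathcal C_s$ is invariant under signed permutations, so $\rho(D)\ge\rho(D_0)-r$ on $\mathcal D_r(D_0)$. ∎

## B. Proof of Theorem 2

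Fix $0<\omega\le1/240$ and put

$$\eta=\omega^4,\qquad c=\eta^5/4,\qquad k=\lceil\eta s\rceil.$$

Assume $s\ge1/c$, and let $h$ be any unit vector in $\mathcal C_s$.

### B.1. Hiding a null vector

**Lemma 1.** *There are a set $U$ with $k\le|U|\le2s/\eta$, a fixed vector $z$ with $\|z\|\le1$, and a random vector $a$ with $\|a\|\le1$, both supported in $U$, such that:*

1. *$a$ is always within $5\omega$ of a signed permutation of $h$;*
2. *$z+a$ always has at most $s-k$ nonzero entries;*
3. *$\mathbb E\,aa^T\preceq\frac{2}{\eta^2s}I$.*

*Proof.* Call the $s$ entries of $h$ of largest magnitude *heads*, and the rest the *tail*. The *mass* of a set of entries is its $\ell_1$ norm. Let $H\le\sqrt s$ be the mass of the heads. Since $h\in\mathcal C_s$, the tail has mass at most $H$. Its entries have magnitude at most $u=s^{-1/2}$.

Call the $k$ largest heads *large*, the $k$ smallest *small*, and the others *middle*. Any $k$ entries have mass at most $\sqrt k$, so the middle heads have mass at least $H-2\sqrt k$. Each middle head has magnitude at most $k^{-1/2}$.

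*Simplifying $h$.* We make four changes, each of which only decreases magnitudes.

- Delete the small heads, that is, set them to zero. The squared norm of the change is at most $k/s\le2\eta$.
- Round the tail magnitudes down to multiples of $\eta u$. The squared norm of the change is at most $\eta uH\le\eta$. At most $1/\eta$ nonzero values remain; call them *levels*.
- Delete tail entries one at a time, until the tail is empty or its mass has dropped by $3\sqrt k$. The deleted mass is at most $4\sqrt k$, so the squared norm of the change is at most $4u\sqrt k\le6\sqrt\eta$.
- Delete every level with fewer than $\eta^2s$ entries. The squared norm of the change is at most $\eta^{-1}\cdot\eta^2s\cdot u^2=\eta$.

In total, $h$ moves by at most $5\eta^{1/4}=5\omega$.

*Forming blocks.* If any tail remains, its mass is at most that of the middle heads minus $\sqrt k$. Go through the levels, and give each one unused middle heads until their mass is at least that of the level. Each overshoot is at most $k^{-1/2}$. The total overshoot is thus at most $k^{-1/2}/\eta\le\sqrt k$, so the middle heads suffice.

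A level together with its heads is a *block*. The large heads and the unused middle heads form one more block, of level zero. Every block has at least $\eta^2s$ coordinates. Let $U$ be the union of the blocks. It contains the large heads, and $|U|\le s+H/(\eta u)\le2s/\eta$.

Define $z$ to equal $t$ throughout the block of level $t$, and zero outside $U$. No level exceeds the magnitude of any head, so $\|z\|\le\|h\|=1$.

*Randomizing.* Treat the blocks independently. In each block:

- give all tail entries a minus sign;
- give the heads independent random signs, with common mean equal to the block's tail mass divided by its head mass (zero for the block of level zero);
- permute the entries uniformly at random within the block.

Call the result $a$. Property 1 is immediate. Wherever a tail entry lands, it cancels $z$. So $z+a$ is supported on the positions of the $s-k$ remaining heads, which proves property 2.

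The sum of the entries in a block has mean zero and variance at most one. Within a block of size $N$, the vector $a$ is therefore exchangeable and centered. Its second-moment matrix has eigenvalue at most $1/N$ on the constant vector. Its other $N-1$ eigenvalues are equal and sum to at most one. Different blocks are independent and centered, so property 3 follows. ∎

### B.2. Making it invisible

**Lemma 2.** *Let $V$ be a subspace of dimension $T\le\eta^5s$. There is a vector $w$, depending on $a$ and having at most $k$ nonzero entries, such that $a-w\perp V$ and $\mathbb E\|w\|^2\le8T/(\eta^4s)$.*

*Proof.* Let the rows of $X$ be an orthonormal basis for the restrictions to $U$ of the vectors in $V$. There are $T'\le T\le k/2$ rows. If $T'=0$, take $w=0$.

Otherwise we use the subset selection theorem (de Hoog & Mattheij, 2007; Avron & Boutsidis, 2013). It states that a $T'\times N$ matrix $X$ of full row rank has, for every $T'\le k\le N$, a set $J$ of $k$ columns such that $X_J$ has full row rank and

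$$\|X_J^\dagger\|_F^2\le\frac{N-T'+1}{k-T'+1}\,\|X^\dagger\|_F^2.$$

Here $N=|U|$ and $\|X^\dagger\|_F^2=T'$, so $\|X_J^\dagger\|_F^2\le4T/\eta^2$. Let $w$ equal $X_J^\dagger Xa$ on $J$ and zero elsewhere. Then $X(a-w)=0$, and property 3 of Lemma 1 gives the bound on $\mathbb E\|w\|^2$. ∎

Suppose now that $V$ contains $z$. Call an outcome *good* if $\|w\|\le\omega$. By Markov's inequality, this has probability at least $1-8\omega^2\ge1/2$. For a good outcome and a fixed scale $\kappa\in(0,1]$, define

$$b=a-w,\qquad g=b/\|b\|,\qquad D_g=\kappa(I-gg^T),\qquad x=\tfrac23(z+b).$$

Then $0.975\le\|b\|\le1.005$, and $g$ is within $12\omega$ of a signed permutation of $h$. The vector $z+b$ has at most $s$ nonzero entries, and $b\perp z$, so $x$ is a code. Its signal

$$y=D_gx=\tfrac23\kappa z$$

does not depend on the outcome.

For Theorem 2, take $\kappa=1$ and $\omega=\min\{\gamma/12,\,1/240\}$, and let $h$ attain $\rho(D_0)$. Choose $\Pi$ with $\|\Pi g-h\|\le12\omega$. Splitting any $v$ along $g$ and $g^\perp$ gives

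$$\|D_0\Pi v\|\le\|D_gv\|+(\rho(D_0)+12\omega)\|v\|.$$

Thus $D_g\in\mathcal D_r(D_0)$. The next two arguments hold for every $\kappa$.

### B.3. Deterministic algorithms

Run the algorithm on $y$, answering every product as if the dictionary were $\kappa I$. Let $V$ be spanned by the queried vectors, $z$ and the output $\hat x$. Its dimension is at most $cs+2\le\eta^5s$.

Take any good outcome. Since $g\perp V$, the dictionary $D_g=D_g^T$ gives the same answers, so the algorithm outputs $\hat x$ on $(D_g,y)$ too. Since $b$ is orthogonal to both $\hat x$ and $z$, we have $\|\hat x-x\|\ge\frac23\|b\|\ge0.65$. This proves (b).

### B.4. Lipschitz networks

Take $V=\operatorname{span}(z)$ and condition on a good outcome. This defines a distribution on $(D_g,x)$ that does not depend on the network. Before conditioning,

$$\mathbb E\,bb^T\preceq2\,\mathbb E\,aa^T+2\,\mathbb E\|w\|^2I\preceq\frac{20}{\eta^4s}I.$$

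After conditioning and normalizing, we obtain

$$\mathbb E\,gg^T\preceq\mu I,\qquad\mu=\frac{50}{\eta^4s}.$$

Let $q^0_0,\dots,q^0_{K-1}$ and $\hat x^0$ be the queries and output of the network on $(\kappa I,y)$. These are fixed. The operators $O_{D_g}$ and $O_{\kappa I}$ have norm at most one, and they agree on inputs whose $m$-dimensional components are all orthogonal to $g$. Hence

$$\mathbb E\|(O_{D_g}-O_{\kappa I})q^0_j\|\le2R\sqrt\mu.$$

Let $d_j$ be the distance between the states of the runs on $(D_g,y)$ and $(\kappa I,y)$ after layer $j$. Then $d_0=0$, and

$$d_j\le\Lambda\big(d_{j-1}+\|(O_{D_g}-O_{\kappa I})q^0_{j-1}\|\big).$$

Under the hypothesis of (a), it follows that

$$\mathbb E\|\hat x-\hat x^0\|\le2R\sqrt\mu\sum_{j=1}^K\Lambda^j\le2c\sqrt{50}/\eta^2<0.1.$$

It remains to show that $\hat x^0$ is far from $x$. Put $p=\hat x^0-\frac23z$, so that $\hat x^0-x=p-\frac23b$. If $\|p\|\ge2$, this vector always has norm above one. Otherwise, projecting it onto $g$ gives

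$$\mathbb E\|\hat x^0-x\|\ge0.65-\mathbb E|\langle p,g\rangle|\ge0.65-2\sqrt\mu\ge0.6.$$

Thus $\mathbb E\|\hat x-x\|\ge1/2$, which proves (a). ∎

## C. Proof of Corollary 1

**Part (a).** Suppose a unit vector $v\in\mathcal C_s$ has $\|Dv\|<(1/\sqrt2-\delta)/3$. The matrix $D'=D-Dvv^T$ is at distance $\|Dv\|$ from $D$. Comparing square roots of the restricted bounds gives $\delta_{2s}(D')<1/\sqrt2$. By the theorem of Cai and Zhang (2014), BP then recovers every $s$-sparse vector from $D'$. This contradicts $D'v=0$.

**Part (b).** Let $N=\lceil(1+\sqrt2)s\rceil$ and $t=s/N$. Let $h$ be the unit vector proportional to one with $s$ entries equal to $1$, $N$ entries equal to $t$, and zeros elsewhere. Then $h\in\mathcal C_s$. Every $2s$-sparse unit vector $v$ satisfies

$$1-\langle v,h\rangle^2\ge1-\frac{1+t^2}{1+t}\ \longrightarrow\ 3-2\sqrt2\qquad(s\to\infty).$$

For $\delta>1/\sqrt2$, the limit exceeds $(1-\delta)/(1+\delta)$. Choose $\omega=\omega(\delta)\le1/240$ small enough, and let $s\ge1/c$. Then every unit vector $g$ within $12\omega$ of a signed permutation of $h$ gives a dictionary $\sqrt{1+\delta}\,(I-gg^T)$ in the family. Apply Appendix B with $\kappa=\sqrt{1+\delta}/B$.

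**Part (c).** Let $h'$ be a signed permutation of $h$ with $\|g-h'\|\le12\omega\le0.05$. Its support $G$ has size $s+N\ge3.4s$. Let $f$ be its sign vector, which is zero outside $G$. Let $\Delta$ be diagonal, with entries $|h'_j|/\|h'\|_\infty$ on $G$ and $1$ elsewhere. These entries lie in $[0.4,1]$, and $\Delta f$ is proportional to $h'$.

Take a unit vector $v\in\mathcal C_s$, with witnessing set $S$. For any real $\alpha$, write $v=\alpha f+p$. The cone inequality gives

$$|\alpha|(|G|-2s)\le\|p_{G\cup S}\|_1\le\sqrt{|G|+s}\,\|p\|.$$

So $\|\alpha f\|\le3\|p\|$, and hence $\|p\|\ge1/4$. It follows that

$$\|(I-h'h'^T)\Delta v\|=\min_\alpha\|\Delta(v-\alpha f)\|\ge0.1.$$

Replacing $h'$ by $g$ changes the matrix by at most $0.05$, so $\rho\big((I-gg^T)\Delta\big)\ge0.05$.

Apply Theorem 1 to the dictionary $(I-gg^T)\Delta$ and the code $0.4\,\Delta^{-1}x$, whose signal is a fixed multiple of $y$. The resulting iteration is a LISTA with weights determined by $g$. Multiplying its output by $2.5\,\Delta$ recovers $x$ at an absolute linear rate. ∎

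## D. Proof of Theorem 3

**Part (a).** Compare the runs on problems $i$ and $j$. Initially, the squared distance between their states is at most $L^2\|y_i-y_j\|^2$. Applying the dictionary to the queries $q_{i,k}$ and $q_{j,k}$ changes it by

$$\|O_{D_i}q_{i,k}-O_{D_j}q_{j,k}\|^2-\|q_{i,k}-q_{j,k}\|^2,$$

and applying $\Phi_{k+1}$ does not increase it. Let $q_i$ consist of all $K$ queries placed side by side, and let $\tilde x_i$ be the output. Summing over the layers gives (2), and $\|q_i\|^2\le KR^2$.

**Part (b).** Take a feasible solution with $\|q_i\|^2\le\mathcal A$ for all $i$. Constraint (2) says that

$$\frac1{\sqrt K}\big(Ly_i,\ O_{D_i}q_i\big)\ \longmapsto\ \frac1{\sqrt K}\big(\tilde x_i,\ q_i\big)$$

is a well-defined nonexpansive map. Kirszbraun's theorem states that a nonexpansive map from a subset of a Euclidean space into another Euclidean space has a nonexpansive extension to the whole space. Extend the map, and then project its second component onto the ball of radius $R$. The projection does not change the prescribed values. Call the result $\Psi$.

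The network starts with the query $p_0=0$ and $K$ memory slots, each holding $Ly/\sqrt K$. This initialization has gain $L$. Layer $k$ computes

$$(o_k,p_k)=\Psi\big(Ly/\sqrt K,\ O_Dp_{k-1}\big)$$

from slot $k$, and stores $o_k$ in that slot. The output is $\hat x=K^{-1/2}\sum_ko_k$. All these maps are nonexpansive.

On problem $i$, put $p^*=q_i/\sqrt K$. Since $\Psi$ and $O_{D_i}$ are nonexpansive,

$$\|o_k-\tilde x_i/\sqrt K\|^2+\|p_k-p^*\|^2\le\|p_{k-1}-p^*\|^2.$$

Summing over $k$ and using the Cauchy–Schwarz inequality gives

$$\|\hat x-\tilde x_i\|^2\le\sum_k\|o_k-\tilde x_i/\sqrt K\|^2\le\|p^*\|^2\le R^2.\qquad∎$$

## E. Proof of Theorem 4

We exhibit a feasible solution of (2) with $\tilde x_i=x_i$, using only the block $C_D$ of $O_D$. For constants $\alpha,\beta>0$, define matrices with $m+1$ columns:

$$V_i=\beta\,x_i\,(x_i^T,\ 1),\qquad U_i=\alpha\,[\,D_i,\ -y_i\,].$$

Put $w_i=(V_i,U_i)$ and $q_i=(I-A_{D_i})w_i$, so that $C_{D_i}q_i=(I+A_{D_i})w_i$. By skew-symmetry,

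$$\|C_{D_i}q_i-C_{D_j}q_j\|^2-\|q_i-q_j\|^2=4\langle w_i,(A_{D_i}-A_{D_j})w_j\rangle=4(E_{ij}+E_{ji}),$$

where $E_{ij}=\langle U_i,(D_i-D_j)V_j\rangle$.

Let $d=D_i(x_j-x_i)$. Then $\|d\|\ge\sigma\|x_i-x_j\|$, and

$$E_{ij}=\alpha\beta\,\langle d,\ d+y_i-y_j\rangle\ge\frac{\alpha\beta}2\big(\sigma^2\|x_i-x_j\|^2-\|y_i-y_j\|^2\big).$$

The same bound holds for $E_{ji}$. Choosing $4\alpha\beta=\sigma^{-2}$ therefore gives (2) with $L=1/\sigma$.

Finally,

$$\|q_i\|^2\le2\|w_i\|^2\le2\big(\alpha^2(m+1)+2\beta^2\big).$$

Balancing the two terms makes the right side equal to $\sqrt{2(m+1)}/\sigma^2\le2\sqrt m/\sigma^2$. The depth bound follows from Theorem 3(b), applied to $\mathcal A_0$ with $\mathcal A=K\varepsilon^2$. ∎
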